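# Subquadratic Simulation with Approximate Best Responses: A Tight Accuracy Hierarchy for Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-space response oracles (PSRO) solve a simulation-based game by training approximate best responses and simulating each new policy against the old ones. A run that meets $n$ policies therefore pays for about $n^2$ payoffs. We show that the necessary amount of simulation is set by the error $\eta$ of the best responses.

Consider two-player zero-sum games with black-box policies, $n$ attacker policies and any number of defender policies. Fix an integer $k\ge1$ and a small enough target exploitability $\varepsilon$. If $(5\varepsilon)^{k+1}\le\eta\le(\varepsilon/30)^k$, the worst-case total number of rollouts and best-response calls is $n^{1+1/k}$, up to logarithmic factors. Our algorithm attains this with $\tilde O(n)$ best-response calls and no payoff model.

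If the defender has polynomially many policies, random exploration of old policies lowers the number of rollouts to $\tilde O(n^{1+1/(2^k-1)})$. At $k=2$ this is $n^{4/3}$, which is optimal among methods making $\tilde O(n)$ best-response calls and is out of reach for deterministic methods. In this setting, inverse-polylogarithmic error is necessary and sufficient for $\tilde O(n)$ total cost. The upper bounds extend to coarse correlated equilibria of two-player general-sum games, with $n$ counting both players' policies.

## 1 Introduction

In a simulation-based security game, nobody can list the policies or write down their payoffs. Policies come from training, and the value of an attacker–defender pair comes from running a simulator. The standard solution methods are double oracle [2] and PSRO [3]. They keep a pool of policies, solve the game restricted to the pool, and train responses to the solution.

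Every new policy is played against every opposing policy in the pool, so the number of payoff estimates is quadratic in the length of the run. Lanier, Farmer and Vorobeychik [1] identify this as the main cost of game-theoretic cyber defence. Their method, Regret-Weighted Payoff Sampling (RWPS), simulates selected cells and predicts the rest. Prediction error drops out of their bound once all cells facing the equilibrium supports have been simulated. That is cheap while supports are small and stable, but it can take the whole matrix otherwise. This leaves a basic question. Over a whole run, with imperfect training and no assumption on the payoffs, how much simulation is needed?

The answer depends on the accuracy of training. PSRO checks its solution against the whole pool so that the next response will be new. A sufficiently accurate oracle can do most of this checking itself.

Suppose no old attacker exploits a defence $p$, but some attacker does. Train against $(1-\gamma)p+\gamma q$ for a small $\gamma$. No old attacker is a near-best response to this mixture, whatever $q$ is. We can therefore vary $q$ for a long time without simulating the old attackers. We call $p$ an *anchor*. Its price is that the oracle's error, seen from $q$, grows by a factor $1/\gamma$. An oracle with error $\gamma^k$ supports $k-1$ nested anchors.

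Our contributions are the following.

1. **Subquadratic simulation with approximate best responses.** With oracle error at most $(\varepsilon/30)^k$, Anchored PSRO solves a zero-sum game with $n$ attacker policies using $\tilde O(n)$ training calls and $\tilde O(n^{1+1/k})$ noisy rollouts. It also finds coarse correlated equilibria of general-sum games, with $n$ counting both sides (Theorem 1).

2. **A matching lower bound for every $k$.** With error $(5\varepsilon)^{k+1}$ and an unrestricted number of defender policies, every black-box method needs $\Omega(n^{1+1/k}/\log n)$ calls in total, for fixed $k$ and $\varepsilon\le1/10$ (Theorem 2). Training more often cannot replace training more accurately.

3. **The value of random exploration.** With polynomially many defender policies, sampling the old policies improves the exponent to $1+1/(2^k-1)$. Deterministic methods cannot beat $1+1/k$. Randomised methods with $\tilde O(n)$ training calls cannot beat $1+3^{1-k}$.

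| Oracle error $\eta=\varepsilon^\kappa$ | Any defender set (tight) | Polynomial defender set, upper | Polynomial defender set, lower |
|---|---|---|---|
| $1<\kappa<2$ | $n^2$ | $n^2$ | $n^2$ |
| $2<\kappa<3$ | $n^{3/2}$ | $n^{4/3}$ | $n^{4/3}$ |
| $3<\kappa<4$ | $n^{4/3}$ | $n^{8/7}$ | $n^{10/9}$ |
| $k<\kappa<k+1$ | $n^{1+1/k}$ | $n^{1+1/(2^k-1)}$ | $n^{1+3^{1-k}}$ |

*Table 1. Worst-case rollouts, up to logarithmic factors, for zero-sum games with $n$ attacker policies and $\tilde O(n)$ training calls. The constant $\varepsilon$ is small enough in terms of $\kappa$.*

## 2 Related Work

Several methods reduce simulation inside PSRO. RWPS [1] uses a learned surrogate. Anytime PSRO [4] runs a no-regret learner against a best response. Liu et al. [5] keep a window of policies and evaluate the idea experimentally. To our knowledge, none of these has a subquadratic worst-case guarantee for a whole run.

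A single game with $t$ listed strategies is cheap to solve approximately. About $t$ payoff queries suffice for zero-sum equilibria [6] and coarse correlated equilibria [7]. Multiplicative weights against an approximate oracle also works when one player's strategies are listed [8, 9]. In PSRO no list is given in advance, and applying these methods after each new policy again gives a quadratic total.

The closest work is that of Hazan and Koren [10]. With exact best responses and access to all $N$ strategies, they solve zero-sum games in $\tilde\Theta(\sqrt N)$ time at constant accuracy. Their Leaders algorithm has average regret $\tilde O(\sqrt{L/T})$ over $T$ rounds with $L$ distinct exact leaders, at polylogarithmic cost per round. It already points to nearly linear cost for exact oracles, and we claim no novelty for that case. Our subject is the inexact oracle that training supplies. We borrow from [10] the use of windows of several lengths and of a random sample of strategies.

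The other tools are standard. Our window schedule is the logarithmic method of Bentley and Saxe [11]. The sampling lemma is an $\varepsilon$-net argument [12, 13] combined with sparse approximation of mixtures [14]. Anchors improve by small descent steps, in the spirit of [15]. Hidden chains that must be either followed or sampled appear in the lower bounds of [16, 10]. What we add is the nesting of anchors, and lower bounds showing that each level of nesting costs a factor of about $\varepsilon$ in accuracy.

## 3 Method

### 3.1 Preliminaries and problem statement

A game has policy sets $S_D,S_A$ of sizes $n_D,n_A$ and payoffs $U^D,U^A:S_D\times S_A\to[0,1]$. A procedure starts with one policy per player. Policies are black boxes: the procedure sees only labels, and can use only policies it holds. It has two kinds of call.

- A **rollout** of a held pair returns an independent sample in $[0,1]^2$ with mean $(U^D,U^A)$.
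- A **training call** names a player and a mixture of held opposing policies. The oracle returns a policy whose payoff against that mixture is within $\eta$ of the best in the full game. Subject to this, the oracle may randomise and depend on the whole history.

Budgets are worst-case bounds on the numbers of calls. The model covers RWPS with identity tags. Informative embeddings are extra information and lie outside it.

The output must be supported on held policies. A pair of mixtures is an *$\varepsilon$-Nash equilibrium* if neither player gains more than $\varepsilon$ by switching to a fixed policy of the full game. A joint distribution with the same property is an *$\varepsilon$-coarse correlated equilibrium* (CCE).

In a zero-sum game $U^D+U^A=1$, and we write $u(a,d)=U^A(d,a)$. The two regrets of an attacker mixture $\pi$ and a defender mixture $q$ sum to the *gap*
$$\max_a u(a,q)-\min_d u(\pi,d).$$

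Our upper bounds allow infinite policy sets, with $n_D$ and $n_A$ counting *types*. Types are the classes of any partitions of $S_D$ and $S_A$ such that each payoff varies by at most $\varepsilon/60$ on each product of two classes. The procedure is not told the partitions. In a finite game, every policy can be its own type.

Let $\varepsilon\le1$ and put $\gamma=\varepsilon/30$. We treat both solution concepts through a set $Z$ of *deviations*, a set $Y$ of *plays*, and a gain $g:Z\times Y\to[-1,1]$, extended bilinearly to mixtures.

- For zero-sum games, $Z=S_A$, $Y=S_D$ and $g=u-v$, where $v\in[0,1]$ is a guess at the value.
- For CCE, $Z=S_D\sqcup S_A$ and $Y=S_D\times S_A$. Here $g(z,y)$ is the gain to the owner of $z$ from switching to $z$ at profile $y$.

Let $n$ and $K$ be the numbers of types in $Z$ and $Y$. Replacing either argument of $g$ by another of the same type changes $g$ by at most $\gamma$. An unbiased sample of $g$ in $[-1,1]$ costs at most two rollouts. The goal is a mixture $p$ with $g(z,p)\le14\gamma$ for all $z$.

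We use two subroutines, implemented in Section 4.2.

- $\mathrm{Respond}(\mu)$ returns one or two deviations, one of which maximises $g(\cdot,\mu)$ within $\eta$.
- $\mathrm{Solve}(C)$ takes a list of mixtures of held deviations. It returns a mixture $q$ with $g(w,q)\le\gamma$ for all $w\in C$, using $\tilde O(|C|+1)$ rollouts.

In upper bounds, $\tilde O$ hides factors polynomial in $1/\varepsilon$ and $\log(n/\delta)$, uniformly in $k$, where $\delta$ is the failure probability.

We also use the standard guarantee for Hedge [8], combined with Azuma's inequality. Suppose $L$ options have adaptively chosen gains in $[-1,1]$, and each round shows an unbiased sample in $[-1,1]$ of each gain. Then $O(\gamma^{-2}\log(2L/\delta'))$ rounds give average regret at most $\gamma/2$ in the true gains, with probability at least $1-\delta'$.

### 3.2 Anchored PSRO

Set
$$T=2n,\qquad \delta'=\frac{\delta}{10T^2},\qquad m=\Big\lceil\frac1\gamma\ln\frac{2T}{\gamma}\Big\rceil,\qquad \theta_j=13\gamma+\frac{(j-1)\gamma}{T}.$$
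Let $r=\tilde O(1)$ be the number of Hedge rounds needed for $T$ options. There are two variants, each with $N_0=1$:
$$\begin{aligned}
\text{plain:}\quad&\rho=\max\{\lceil T^{1/k}\rceil,\,2mr\},&N_j&=\rho N_{j-1};\\
\text{sampled:}\quad&\rho=\max\{\lceil T^{1/(2^k-1)}\rceil,\,2mr\},&N_j&=\rho N_{j-1}^2.
\end{aligned}$$
In both, $N_k\ge T$. Keeping $\rho$ fixed, we lower $k$ to the least index with this property, which only weakens the demand on the oracle. Then $N_{k-1}<T$ and $k\le1+\log_2T\le T$.

The pool is a list $z_1,\dots,z_t$ of admitted deviations, initially empty. It is divided by age into windows
$$W_j=\big(z_i:\ N_j\lfloor t/N_j\rfloor<i\le N_{j-1}\lfloor t/N_{j-1}\rfloor\big),\qquad j=1,\dots,k.$$
For $t<T$ the windows partition the pool. Window $W_j$ has fewer than $N_j$ entries, and it changes only when $t$ reaches a multiple of $N_{j-1}$.

Level $j\ge2$ watches a subset $R$ of $W_j$. In the plain variant $R=W_j$. In the sampled variant, put
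$$\xi_j=\frac{N_{j-1}}{4km},\qquad D=\lceil2\gamma^{-2}\ln(4T)\rceil,$$
and let $R$ be the entries hit by $\lceil(N_j/\xi_j)\ln(K^D/\delta')\rceil$ uniform draws from $W_j$. If $W_j$ is empty, so is $R$.

**Algorithm 1 (Anchored PSRO).** Output $\mathrm{Level}_k(\emptyset)$.

$\mathrm{Level}_j(C)$, for $j\ge2$:

1. Choose $R$. Set the anchor $p_j$ to the initial play, and its threshold $\tau_j$ to $2$.
2. Repeat $m$ times:
   - Run a fresh copy of Hedge on $R$ for $r$ rounds. In round $i$, with Hedge distribution $w_i$, obtain $q_i=\mathrm{Level}_{j-1}(C\cup\{w_i\})$. Give Hedge one sample of $g(z,q_i)$ for each $z\in R$. If $R$ is empty, pass $C$ unchanged.
   - With $\bar q=\frac1r\sum_iq_i$, update $p_j\leftarrow(1-\gamma)p_j+\gamma\bar q$ and $\tau_j\leftarrow(1-\gamma)\tau_j+\gamma\theta_{j-1}$.
3. Return $p_j$.

$\mathrm{Level}_1(C)$:

1. Let $q=\mathrm{Solve}(C\cup W_1)$ and
$$\mu=\gamma^{k-1}q+(1-\gamma)\sum_{j=2}^k\gamma^{k-j}p_j.$$
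2. For each $z$ returned by $\mathrm{Respond}(\mu)$, estimate $g(z,q)$ and every $g(z,p_j)$ to within $\gamma$. Say that $z$ *passes* if $\hat g(z,q)\ge11\gamma$ and $\hat g(z,p_j)\ge\tau_j-3\gamma$ for all $j\ge2$.
3. If nothing passes, return $q$.
4. Otherwise append one passing deviation to the pool. If now $t=T$, abort. If not, let $j$ be the largest index such that $N_{j-1}$ divides $t$. Abandon the running calls below level $j$, and restart the level-$j$ call with the same argument.

Three features drive the analysis. First, an old window is simulated only when the level below it returns, which is rare. Second, a response is admitted only if it does well against every anchor, which the watched deviations cannot do. Third, a restart discards the work on an anchor but keeps the pool.

An *attempt* is the execution of a call from a start or restart until it returns, restarts or is abandoned. By step 4, $W_j$ is constant during a level-$j$ attempt.

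## 4 Theory: An Accuracy Hierarchy

The *good event* is that all calls to Solve, all estimates and all Hedge runs meet their guarantees, and that every sample $R$ has the hitting property in the proof of Lemma 2. Each of these is given failure probability $\delta'$. We prove the upper bound here and complete the lower bounds in the appendix.

### 4.1 What the anchors guarantee

While a level-$j$ call runs, the anchors above it are fixed. Define functions on $Z$ by
$$h_k=0,\qquad h_{i-1}=\frac1\gamma\Big[h_i+(1-\gamma)\big(g(\cdot,p_i)-\tau_i\big)\Big]\quad(j<i\le k).$$
The number $-h_j(z)$ is the handicap that those anchors impose on $z$.

**Lemma 1 (Soundness).** *Let $\eta\le\gamma^k$. On the good event, every call $\mathrm{Level}_j(C)$ has $h_j\le\dots\le h_k=0$. If it returns $q$, then*
$$h_j(z)+g(z,q)\le\theta_j\quad\text{for all }z\in Z,\tag{1}$$
$$g(w,q)\le\theta_j-12\gamma\quad\text{for all }w\in C.\tag{2}$$

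*Proof.* The chain of inequalities is trivial for the outermost call. We show by induction on $j$ that if a level-$j$ call satisfies the chain, then so do its nested calls, and its return value satisfies (1) and (2).

For $j=1$, inequality (2) is the guarantee of Solve. Consider a response $z$ that does not pass. There are two cases.

- If it fails the test on $q$, then $h_1(z)+g(z,q)\le g(z,q)\le12\gamma$.
- If it fails the test on $p_i$, then $g(z,p_i)-\tau_i\le-2\gamma$. Hence $h_1(z)\le h_{i-1}(z)\le-2(1-\gamma)\le-1$, and $h_1(z)+g(z,q)\le0$.

Unrolling the recursion shows that $h_1+g(\cdot,q)$ equals $\gamma^{1-k}g(\cdot,\mu)$ plus a constant. One of the responses therefore maximises it within $\gamma^{1-k}\eta\le\gamma$. When nothing passes, its supremum is at most $13\gamma=\theta_1$.

For $j\ge2$, we claim that throughout an attempt
$$h_j+g(\cdot,p_j)\le\tau_j.\tag{3}$$
This holds initially because $h_j\le0$ and $g\le1$. While it holds,
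$$\gamma h_{j-1}=\gamma h_j+(1-\gamma)\big(h_j+g(\cdot,p_j)-\tau_j\big)\le\gamma h_j,$$
so the nested calls satisfy the chain. Averaging (1) over the $r$ nested calls of one Hedge run gives $h_{j-1}+g(\cdot,\bar q)\le\theta_{j-1}$. Multiplying by $\gamma$ gives
$$h_j+g\big(\cdot,(1-\gamma)p_j+\gamma\bar q\big)\le(1-\gamma)\tau_j+\gamma\theta_{j-1},$$
which is (3) after the update.

We have $2(1-\gamma)^m\le\gamma/T$. After $m$ updates, $\tau_j\le2(1-\gamma)^m+\theta_{j-1}\le\theta_j$, which proves (1). Every $w\in C$ was passed to every nested call, so $g(w,p_j)\le(1-\gamma)^m+\theta_{j-1}-12\gamma$. This proves (2). ∎

For $j\ge2$, call an entry $z$ of $W_j$ *exposed* by the current anchor if $g(z,p_j)\ge\tau_j-5\gamma$.

**Lemma 2 (Anchors screen old deviations).** *Under the hypotheses of Lemma 1, no entry is exposed in the plain variant. In the sampled variant, each value of $(p_j,\tau_j)$ exposes fewer than $\xi_j$ entries.*

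*Proof.* By (2), $g(w_i,q_i)\le2\gamma$ in every Hedge round. Hence $g(z,\bar q)\le3\gamma$ for $z\in R$. The margin $\tau_j-g(z,p_j)$ starts at $1$ or more, and each update averages it with $\theta_{j-1}-g(z,\bar q)\ge10\gamma$. So at all times
$$g(z,p_j)\le\tau_j-10\gamma\qquad(z\in R).\tag{4}$$
This settles the plain variant.

In the sampled variant the anchor depends on $R$, so we need a statement about all mixtures at once. Fix one play of each type. Let $\mathcal F$ be the family of uniform mixtures of $D$ such plays, with repetition, so that $|\mathcal F|\le K^D$.

Every mixture $p$ has some $\tilde p\in\mathcal F$ with $|g(z,p)-g(z,\tilde p)|\le2\gamma$ for all $z\in W_j$. Indeed, passing to type representatives costs $\gamma$. Drawing $D$ samples costs another $\gamma$, except with probability at most $2Te^{-D\gamma^2/2}\le1/2$.

If $|W_j|<\xi_j$ there is nothing to prove. Otherwise, for each $\tilde p\in\mathcal F$ take the $\lceil\xi_j\rceil$ entries with the largest $g(\cdot,\tilde p)$. One draw hits this set with probability at least $\xi_j/N_j$. With probability at least $1-\delta'$, the sample $R$ therefore hits all of these sets. This is the hitting property.

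Suppose $p_j$ exposed at least $\xi_j$ entries. Every member of the top set of its approximation $\tilde p$ would have $g(\cdot,\tilde p)\ge\tau_j-7\gamma$. Some $z\in R$ would then have $g(z,p_j)\ge\tau_j-9\gamma$, contradicting (4). ∎

**Lemma 3 (Length of a run).** *There are at most $2T/N_{j-1}$ attempts at level $j$. Under the hypotheses of Lemma 1, the algorithm does not abort.*

*Proof.* Let $A_j$ count level-$j$ attempts. Restarts at that level occur only at multiples of $N_{j-1}$, so $A_k\le1+T/N_{k-1}\le2T/N_{k-1}$. An attempt makes at most $mr$ calls to the level below. Since $N_j\ge2mrN_{j-1}$, downward induction gives
$$A_j\le\frac{T}{N_{j-1}}+mr\,\frac{2T}{N_j}\le\frac{2T}{N_{j-1}}.$$

Call an admitted deviation $z$ a *repeat* if the pool already contains its type. Charge it to the latest entry $z'$ of that type. No entry is charged twice. Because $z$ passed,
$$g(z',q)\ge9\gamma,\qquad g(z',p_j)\ge\tau_j-5\gamma\quad\text{for all }j\ge2.$$
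The first inequality and the guarantee of Solve show that $z'\notin W_1$. So $z'$ is an exposed entry of some $W_j$ with $j\ge2$.

In the plain variant this is impossible. In the sampled variant, each attempt makes its nested calls under at most $m$ anchors. The number of repeats is therefore at most
$$\sum_{j=2}^k mA_j\xi_j\le(k-1)\frac{T}{2k}<\frac T2.$$
At most $n=T/2$ entries are not repeats, so the pool never reaches size $T$. ∎

### 4.2 Finite-budget guarantee

**Theorem 1 (Upper bounds).** *Let $k\ge1$ and $\eta\le(\varepsilon/30)^k$. Each of the following holds with probability at least $1-\delta$.*

*(a) In a zero-sum game with $n_A=n$ and any defender set, the plain variant finds an $\varepsilon$-Nash equilibrium with $\tilde O(n)$ training calls and $\tilde O(n^{1+1/k})$ rollouts.*

*(b) If $n_D$ is finite, the sampled variant does so with $\tilde O(n)$ training calls and $\tilde O(n^{1+1/(2^k-1)}\log(2n_D))$ rollouts.*

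*(c) In a general-sum game with $n=n_D+n_A$, the sampled variant finds an $(\varepsilon/2)$-CCE with at most $8n$ training calls and $\tilde O(n^{1+1/(2^k-1)})$ rollouts. If $U^D(d,a)+U^A(d,a)=c_D(d)+c_A(a)$ for some functions $c_D,c_A$, its marginals form an $\varepsilon$-Nash equilibrium.*

The last condition covers security games in which the damage is zero-sum and each side also pays a private cost for its own policy.

*Proof.* We first count the cost of one run of Algorithm 1. The bound on attempts in Lemma 3 holds on every execution. It gives at most $2T$ calls to Solve, $4kT$ estimates, $kT$ Hedge runs and $kT$ samples $R$. The good event therefore has probability at least $1-\delta$. On it, the output $p$ satisfies $g(\cdot,p)\le\theta_k\le14\gamma$ by Lemmas 1 and 3.

Level 1 calls Respond at most $2T$ times, and calls Solve on lists of length at most $\rho+k$. It uses $\tilde O(T\rho)$ rollouts. Level $j\ge2$ draws at most $mr|R|$ samples of $g$ per attempt. Here $|R|\le\rho N_{j-1}$ in the plain variant, and $|R|=\tilde O(\rho N_{j-1}\log(2K))$ in the sampled one. By Lemma 3, the totals are $\tilde O(T\rho)$ and $\tilde O(T\rho\log(2K))$. It remains to implement the subroutines.

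*General-sum games.* Respond trains each player against the opponent's marginal of $\mu$.

For Solve, split each $w\in C$ into its defender and attacker parts, and normalise the nonzero parts. Each player runs Hedge on its own parts and its initial policy. In each round, every option gets one rollout against the opponent's current mixture. Return the average $q$ of the product distributions played. The gain of any part against $q$ is its owner's average regret to that part, so $g(w,q)\le\gamma$.

The output is a $14\gamma$-CCE, and there are at most $4T=8n$ training calls. Under the condition on $U^D+U^A$, the expected total payoff depends only on the marginals. The two regrets of the product of the marginals are nonnegative, and they sum to the two best CCE deviation gains. That sum is at most $28\gamma\le\varepsilon$.

*Zero-sum games.* Respond trains the attacker. We keep a guess $v$ and an attacker mixture $\pi$ with $u(\pi,d)\ge v-3\gamma$ for all $d$. Initially $v=0$ and $\pi$ is the initial attacker.

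For Solve, the attacker runs Hedge on $C$ and its initial policy, and the defender answers each Hedge mixture by a training call. Let $\bar\pi$ and $q$ be the two average mixtures. Let $\hat v\in[0,1]$ estimate the average payoff over the rounds to within $\gamma/2$. The regret bound and $\eta\le\gamma$ give
$$u(w,q)\le\hat v+\gamma\quad(w\in C),\qquad u(\bar\pi,d)\ge\hat v-2\gamma\quad(d\in S_D).$$
If $\hat v\le v$, return $q$, which meets the specification. Otherwise set $\pi\leftarrow\bar\pi$ and $v\leftarrow\min\{1,\hat v+\gamma\}$, and begin Algorithm 1 afresh.

This happens at most $\lceil1/\gamma\rceil$ times, and we divide $\delta$ among the runs. The last run returns $p$ with $u(\cdot,p)\le v+14\gamma$, so $(\pi,p)$ has gap at most $17\gamma\le\varepsilon$. Each Solve makes $\tilde O(1)$ training calls. ∎

The number $n$ need not be known. On the good event, an abort shows that more than $T/2$ types have been returned. Doubling $T$, with summable failure probabilities, gives the same $\tilde O$ bounds in terms of the number of deviation types the oracle actually returns.

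### 4.3 Necessity of accuracy

**Theorem 2 (Lower bounds).** *Let $\varepsilon\le1/10$, $k\ge1$ and $\eta=(5\varepsilon)^{k+1}$. Consider a procedure that finds an $\varepsilon$-Nash equilibrium with probability at least $2/3$ in every zero-sum game of the stated size, under every oracle with error $\eta$. Let $n_A=n\ge3$. The following hold even with noiseless rollouts.*

*(a) If $n_D$ is unrestricted, it needs $\Omega(n^{1+1/k}/\log n)$ calls in total, for fixed $k$ and $\varepsilon$.*

*(b) If it is deterministic, the same bound holds with $n_D\le n^2$.*

*(c) There is an absolute constant $C_0$ with the following property. Let $b\ge1$ be an integer, put $\Gamma=(b\eta^{-1}\ln n)^{C_0}$, and suppose $\Gamma\le n^{3^{1-k}}$. If the procedure handles games with $n_D\le128bn$ using at most $bn$ training calls, it needs at least $n^{1+3^{1-k}}/\Gamma$ rollouts.*

All three parts use the same kind of game. Put $\beta=3\varepsilon$, so that $\beta^{k+1}\le\eta/2$. Choose integers $\lambda=\ell_0,\ell_1,\dots,\ell_k=M$, each a proper divisor of the next. Divide the *dates* $1,\dots,M$ into consecutive *$j$-blocks* of length $\ell_j$, and write $I_j(t)$ for the $j$-block containing $t$.

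Each $j$-block owns a *stock* of $\ell_j/\lambda$ attackers, said to have *level* $j$ and to be *born* on the block's first date. There are $(k+1)M/\lambda$ attackers. We pad to $n$ with copies when needed.

A defender has a date $t$ and a set of *holes*, which are attackers from the stocks of $I_1(t),\dots,I_k(t)$. Payoffs are
$$u(a,d)=\begin{cases}1&\text{if $a$ is a hole of $d$},\\ \beta&\text{if $a$ is born after the date of $d$},\\0&\text{otherwise.}\end{cases}$$
We also include a perfect defender $d_*$ with $u(\cdot,d_*)=0$.

A mixture of defenders dated at most $M-\lambda$ concedes $\beta$ to the last-born attacker. Its gap with any $\pi$ is thus at least $\beta>2\varepsilon$. To succeed, a procedure must obtain $d_*$ or a defender from the final $0$-block.

The next lemma lets the oracle withhold unborn attackers. It is the converse of anchoring: to draw out an unborn attacker while holes remain open, a query must scale down its weight by $\beta$ at every level.

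**Lemma 4 (Hiding).** *Let $q$ be supported on defenders dated at most $t$. Let $a_0$ be the attacker of $I_0(t)$. For $j=1,\dots,k$, suppose $a_j$ is in the stock of $I_j(t)$ and is a hole of every defender in the support of $q$ dated in $I_{j-1}(t)$. Then*
$$\max_{0\le j\le k}u(a_j,q)\ge\beta-\beta^{k+1}.$$

*Proof.* Let $x_j$ be the mass of $q$ dated in $I_j(t)$, so $x_k=1$. For $j\ge1$,
$$u(a_j,q)\ge\beta(1-x_j)+x_{j-1}.$$
If $x_{j-1}\ge\beta x_j$ for some $j$, this is at least $\beta$. Otherwise $x_0\le\beta^k$, and $u(a_0,q)=\beta(1-x_0)\ge\beta-\beta^{k+1}$. ∎

The appendix chooses the holes so that they are expensive to close. The two theorems then give the following.

**Corollary 1 (The hierarchy).** *Fix a non-integer $\kappa>1$ and let $\eta=\varepsilon^\kappa$. For every small enough constant $\varepsilon$, zero-sum games with $n$ attacker policies and an unrestricted defender set take $\tilde\Theta(n^{1+1/\lfloor\kappa\rfloor})$ calls. The other entries of Table 1 hold as well.*

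*Proof.* With $k=\lfloor\kappa\rfloor$ and small $\varepsilon$, we have $(5\varepsilon)^{k+1}\le\varepsilon^\kappa\le(\varepsilon/30)^k$. Apply Theorems 1 and 2, with $b$ polylogarithmic in Theorem 2(c). ∎

**Corollary 2 (Accuracy for nearly linear cost).** *Fix $\varepsilon\le1/10$, and consider zero-sum games with $n_A=n$ and $n_D\le n^2$. There are constants $c_1,c_2>0$, both $\Theta(\log(1/\varepsilon))$, such that $\tilde O(n)$ calls suffice when $\eta\le(\ln n)^{-c_2}$ and do not suffice when $\eta\ge(\ln n)^{-c_1}$.*

*Proof.* Take $k=\lceil\log_2\ln n\rceil+1$ in Theorem 1(b). Then $n^{1/(2^k-1)}\le e$, and $c_2=2\log_2(30/\varepsilon)$ works for large $n$.

For the converse, take $k=\lfloor\frac12\log_3\ln n\rfloor$ and any polylogarithmic $b$ in Theorem 2(c). Then $n^{3^{1-k}}\ge e^{\sqrt{\ln n}}$, while $\Gamma$ is polylogarithmic. Also $(5\varepsilon)^{k+1}\le(\ln n)^{-c_1}$ for $c_1=\frac12\log_3\frac1{5\varepsilon}$. ∎

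Theorem 1(c) cannot be extended to Nash equilibria of all general-sum games. Göös and Rubinstein [17] prove that, for some constant $\varepsilon>0$, finding an $\varepsilon$-Nash equilibrium of an $N\times N$ game takes $N^{2-o(1)}$ bits of randomised communication when each party holds one payoff matrix. Such parties can simulate a rollout or an exact training call with $O(\log N)$ bits. So $N^{2-o(1)}$ calls are needed even when $\eta=0$.

## 5 Conclusion

Quadratic simulation is not inherent in solving a zero-sum game by growing a pool, even when training is imperfect and payoffs are unpredictable. Oracle error of order $\varepsilon^2$ already breaks it. With an unrestricted defender set, each further factor of $\varepsilon$ moves the optimal exponent one step along $3/2,\ 4/3,\ 5/4,\dots$. With a polynomial defender set, random exploration makes the exponent approach $1$ geometrically.

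The results have three limits. For polynomial defender sets and $k\ge3$, the upper and lower exponents differ. The hard games have more defender policies than the training budget, so we have not shown that Theorem 1(c) is optimal in $n_D+n_A$. Finally, the guarantees are worst-case and asymptotic: the hidden factors in $1/\varepsilon$ are large, and we report no experiments.

## A Appendix

This appendix proves Theorem 2. Let $B$ and $Q$ be the procedure's budgets of training calls and rollouts. We cut it off if it tries to exceed them.

### A.1 The common argument

In both constructions the holes are random, and a *rule* answers the calls. The rule keeps a date $t$, initially $1$, and a *current defender* of that date. It issues only current defenders and attackers born by $t$. It halts if $t>M-\lambda$. The initial policies are the first current defender and the attacker of $I_0(1)$. Defenders are labelled in order of issue.

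The rule learns about the random game only through the disclosures specified below and through *probes*. A probe asks whether an attacker is a hole of the current defender. A positive answer is a *find*. The *record* consists of this information and all coins tossed so far by the rule and the procedure. Every answer is a function of the record, so the procedure knows nothing beyond it.

Each construction specifies a set of *open* attackers, which contains all holes of the current defender. The record determines an attacker's payoffs against all defenders issued so far if that attacker is not open, or has just been probed. Two kinds of call are handled alike in both constructions.

- **Rollouts.** Probe the attacker if it is open, and return the exact payoffs.
- **Defender training against $\pi$.** Proceed in *passes*. A pass draws $s$ attackers from $\pi$ and probes the open ones, stopping at a find. After a pass without a find, return the current defender.

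All held attackers are already born, so the error of a returned defender is the $\pi$-mass of its holes. Conditional on the game and the past, a pass returns a defender with error above $\eta$ with probability at most $e^{-\eta s}$. If $F$ is the total number of finds, there are at most $B+F$ passes.

For each construction we prove two statements about the interaction with the rule.

- **(E1)** The final date satisfies $\mathbb E[t-1]\le M/8$.
- **(E2)** With probability at least $3/4$, every training answer has error at most $\eta$.

The actual oracle follows the rule until the rule halts or is about to give an answer with error above $\eta$. From then on it gives exact best responses, so it always has error at most $\eta$.

Since $M-\lambda\ge M/2$, (E1) and Markov's inequality bound the probability of halting by $1/4$. With probability at least $1/2$, the oracle therefore follows the rule to the end. The procedure then holds only defenders dated at most $M-\lambda$, and fails. By averaging, it fails with probability at least $1/2$ on some fixed game.

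### A.2 Proof of Theorem 2(a) and (b)

**The game.** For large $n$, set
$$s=\lceil\eta^{-1}\ln(4n^2)\rceil,\quad \omega=8s,\quad \lambda=\Big\lfloor\frac1\omega\Big(\frac n{k+1}\Big)^{1/k}\Big\rfloor,\quad \ell_j=\lambda(\lambda\omega)^j.$$
There are at most $n$ attackers. Also $M\le n^2$ and $M=\Omega(n^{1+1/k}/\log n)$.

For $j\ge1$, arrange the stock of each $j$-block in $\ell_{j-1}$ rows of $\omega$ attackers. For each $(j-1)$-block $I$ inside it and each row, *mark* one attacker of that row for $I$, uniformly and independently. For every date $t$ and every set of attackers marked for $I_0(t),\dots,I_{k-1}(t)$, the game has a defender with that date and those holes.

**The rule.** The holes of the current defender are the attackers marked for $I_0(t),\dots,I_{k-1}(t)$ that have not yet been found for those blocks. An attacker in the stock of $I_j(t)$, $j\ge1$, is open if, during $I_{j-1}(t)$, it has not been probed and its row has had no find.

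When all $\ell_{j-1}$ marks for $I_{j-1}(t)$ have been found, the date moves just past that block. All marks for blocks that have ended are then disclosed. Each move can be charged to the finds for the completed block, so $t-1\le F$.

Given the record, the mark in a row without a find is uniform among the row's unprobed attackers. An open attacker of level $j$ earns $1$ against all issued defenders dated in $I_{j-1}(t)$ if it is marked, and $0$ against them otherwise. Its payoffs against earlier defenders are known.

**Attacker training against $q$.** For each $j=1,\dots,k$, order the open attackers of level $j$ by the payoff they would earn against $q$ if marked. Probe them from the highest down, until the first find. A find must occur, because every current block has a mark not yet found. Return the best born attacker whose payoff against $q$ is now known. Only then move the date, past the largest completed block if there is one.

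An attacker whose payoff is still unknown earns no more than the one found at its level. The answer is therefore best among all born attackers. The $k$ finds satisfy the hypothesis of Lemma 4, and unborn attackers earn exactly $\beta$. So the error is at most $\beta^{k+1}\le\eta$.

Every probe is a find with conditional probability at least $1/\omega$. The call therefore makes at most $k\omega$ probes in expectation.

**Counting.** Let $P$ be the total number of probes. Call a probe *early* if fewer than $\omega/2$ probes preceded it in the same row and block. An early probe is a find with conditional probability at most $2/\omega$. Any other find follows at least $\omega/2$ probes in its own row and block, so there are at most $2P/\omega$ such finds. Hence
$$\mathbb EF\le\frac4\omega\,\mathbb EP\le\frac4\omega\big(Q+k\omega B+s(B+\mathbb EF)\big).$$
With $\omega=8s$, this gives $\mathbb EF\le9k(B+Q)$.

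Suppose $B+Q\le M/(72k)$. Then (E1) holds. The expected number of passes is at most $M$, and $Me^{-\eta s}\le1/4$, so (E2) holds. This proves (a).

For (b), run the deterministic procedure against the same rule, telling it that $n_D=n^2$. Fix an outcome in which the rule neither halts nor errs. Delete every defender except $d_*$ and the at most $B+1$ issued ones, and pad to $n^2$ defenders with copies of $d_*$. All answers remain valid in this game. The procedure makes the same calls and fails. ∎

### A.3 Proof of Theorem 2(c)

**The game.** Set
$$\lambda=128kb,\quad s=\lceil8\eta^{-2}\ln(12\lambda n^2)\rceil,\quad \Lambda=8k\lambda s,\quad \nu=\lfloor n^{3^{1-k}}/\Lambda^5\rfloor.$$
Since $k\le1/\eta$ and $\eta\le1/4$, a large enough $C_0$ gives $\Lambda^5\le\Gamma$. Thus $\nu\ge1$ and $2\nu\ge n^{3^{1-k}}/\Gamma$. It suffices to rule out $B\le bn$ and $Q\le2\nu n$.

Take $\ell_1=\nu\Lambda\lambda^3$, and $\ell_j=\Lambda\ell_{j-1}^3$ for $j\ge2$. Then $\sqrt\Lambda\,\ell_k=(\sqrt\Lambda\,\ell_1)^{3^{k-1}}$. As $\lambda\le\Lambda$ and $k+1\le\Lambda$, the number of attackers is at most $(\Lambda^5\nu)^{3^{k-1}}\le n$. Multiply $\ell_k$ by an integer so that this number lies in $(n/2,n]$. Then
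$$32bn\le M<128bn.$$

For every date $t$ and every $j=1,\dots,k$, draw $a_j(t)$ uniformly and independently from the stock of $I_j(t)$. There is one defender $d_t$ per date, with holes
$$\{a_j(t'):\ 1\le j\le k,\ \ t'\in I_{j-1}(t),\ \ t'\ge t\}.$$
Including $d_*$, there are at most $128bn$ defenders.

**The rule.** The current defender is $d_t$, and all $a_j(t')$ with $t'<t$ are disclosed. An attacker in the stock of $I_j(t)$, $j\ge1$, is open if it has not been probed during $I_{j-1}(t)$. A find at level $j$ moves the date just past $I_{j-1}(t)$.

Given the record, the undisclosed $a_j(t')$ are independent. Each is uniform on its stock, minus the attackers probed during $I_{j-1}(t')$.

**Attacker training against $q$.** Draw $s$ defenders from $q$. Let $\hat q$ be their empirical distribution and $t^*$ their latest date. Advance the date by one, so that all $a_j(t')$ with $t'\le t^*$ are disclosed.

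The *candidates* are the attacker of $I_0(t^*)$, together with every $a_j(t')$ such that $t'\le t^*$ and $t'$ shares a $(j-1)$-block with a sampled date. At most $s\ell_{j-1}$ candidates have level $j\ge1$. Go through the candidates once, probing each one that is open. Return the best candidate against $\hat q$.

To bound the error, consider an attacker $a$ that is not a candidate.

- If $a$ is not a hole of any sampled defender, then $u(a,\hat q)\le\beta$. Lemma 4, applied with $a_j=a_j(t^*)$, gives a candidate earning at least $\beta-\beta^{k+1}$.
- Otherwise, let $j$ be its level. Every sampled defender with hole $a$ is dated in $I_{j-1}(t^*)$, because a hole in an earlier block would be a candidate. The candidate $a_j(t^*)$ has the same birth date as $a$ and is a hole of all those defenders. It earns at least as much as $a$.

The answer is thus within $\beta^{k+1}\le\eta/2$ of the best against $\hat q$. By Hoeffding's inequality, every attacker's payoffs against $q$ and $\hat q$ differ by at most $\eta/4$, except with probability $2ne^{-s\eta^2/8}$. Outside that event, the error against $q$ is at most $\eta$.

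**Counting.** Let $P_j$ and $F_j$ count probes and finds at level $j$. Call a level-$j$ probe *early* if fewer than $\ell_j/(2\lambda)$ probes of that level preceded it during the current $(j-1)$-block. An early probe is a find with conditional probability at most $2\lambda\ell_{j-1}/\ell_j$. Each $(j-1)$-block has at most one level-$j$ find, so the remaining finds number at most $2\lambda P_j/\ell_j$.

Put $X=\sum_j\ell_{j-1}F_j$. Then $F\le X$ and $t-1\le B+X$. The preceding paragraph gives
$$\mathbb EX\le\sum_{j=1}^k\frac{4\lambda\ell_{j-1}^2}{\ell_j}\,\mathbb EP_j.$$
The rule and the choice of lengths give
$$P_j\le Q+s\ell_{j-1}B+sF,\qquad \frac{4\lambda\ell_{j-1}^2}{\ell_j}\le\frac1{2ks\max\{\ell_{j-1},\nu\}}.$$
Therefore $\mathbb EX\le Q/(2\nu)+B/2+\mathbb EX/2$, and
$$\mathbb E[t-1]\le B+\mathbb EX\le2B+\frac Q\nu\le4bn\le\frac M8.$$
This is (E1).

There are at most $M$ attacker training calls, and at most $M$ passes in expectation. The probability of an answer with error above $\eta$ is at most
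$$2nMe^{-s\eta^2/8}+Me^{-\eta s}\le3nMe^{-s\eta^2/8}\le\frac14,$$
using $M\le\lambda n$. This is (E2). ∎
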